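# Concurrent Composition and Stein's Lemma for Quantum Interactive Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum interactive mechanism holds a data set and a private quantum memory, and exchanges quantum messages with an analyst over several rounds. We ask how much an adversary gains by interleaving its sessions with independent mechanisms of this kind. For classical mechanisms, Lyu (2022) showed that Rényi privacy losses add under any interleaving. We prove the same for all finite-dimensional quantum mechanisms with finitely many rounds, at every order $\alpha\ge1$. Privacy loss is measured by the sandwiched Rényi divergence in the presence of quantum side information.

We also prove Stein's lemma for such systems, which are known as quantum combs or networks. Sequential, parallel and arbitrarily interleaved strategies have the same Stein exponent and the same strong converse exponent. This settles a comparison left open by Hirche (2023).

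Both results rest on a new formula. For $\alpha>1$, the asymptotic privacy loss per copy is given by a complex interpolation norm of a single copy. A semidefinite program of size polynomial in the dimension approximates it.

## 1 Introduction

Differential privacy limits what an observer can learn about one person from a computation on many people's data. Its usefulness depends on composition theorems, which bound the total loss when the same person takes part in many computations. If those computations are interactive, the observer can keep several sessions open and use the answers from one to steer another.

Vadhan and Wang [VW21] began the study of this *concurrent* composition. Lyu [Lyu22] and Vadhan and Zhang [VZ23] showed that the main sequential composition theorems survive it. In particular, Lyu proved that Rényi privacy parameters [Mir17] add up under any interleaving.

The question is harder when messages are quantum. An adversary can hold registers entangled with the memories of several unfinished sessions and act on them jointly. The same difficulty arises in quantum hypothesis testing, where one has $n$ copies of an unknown multi-round device and may wire their rounds together in many orders [Hir23].

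In this work we show that interleaving is still free for Rényi privacy of every order $\alpha\ge1$, and for the exponents of asymmetric hypothesis testing.

### 1.1 Setup

All Hilbert spaces are finite-dimensional, and logarithms are natural.

**Definition 1 (Quantum interactive system).** An $\ell$-round system has a private quantum memory. In round $t\in[\ell]$ it receives a register $X_t$, applies a channel to $X_t$ and its memory, and returns a register $Y_t$.

A mechanism assigns a system to each data set, always with the same message registers. Privacy compares the systems of two neighboring data sets. We therefore fix an ordered pair $\mathcal M=(\mathcal M^0,\mathcal M^1)$ of systems, indexed by a secret bit $b$, and call the pair a mechanism too.

**Concurrent composition.** In $\mathrm{COMP}(\mathcal M_1,\dots,\mathcal M_k)$, the mechanisms hold the same bit $b$ and share no entanglement or randomness. The adversary has a quantum memory, whose final state is $\mathrm{Out}^b$. We consider three classes of adversaries.

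- A *sequential* adversary finishes with $\mathcal M_i$ before it queries $\mathcal M_{i+1}$.
- A *parallel* adversary sends the round-$t$ queries to all mechanisms at once, for $t=1,2,\dots$.
- A *concurrent* adversary interleaves the rounds arbitrarily, and may choose the order by measurements along the way.

The sandwiched Rényi divergence [MDS+13, WWY14] is
$$D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{tr}\Big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^{\alpha}.$$
Its limit $D_1$ is the quantum relative entropy. For $\alpha\ge1$ it is infinite unless $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. It is additive on tensor products, nondecreasing in $\alpha$, and obeys data processing for $\alpha\ge1/2$ [FL13].

**Definition 2 (Rényi privacy with side information).** Suppose the adversary starts with a state $\omega^b$ and then interacts with $\mathcal M^b$. For $\alpha\in[1,\infty)$, let
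$$\varepsilon_\alpha(\mathcal M)=\sup\big\{D_\alpha(\mathrm{Out}^0\|\mathrm{Out}^1)-D_\alpha(\omega^0\|\omega^1)\big\}.$$
The supremum is over all adversaries and all pairs with $D_\alpha(\omega^0\|\omega^1)<\infty$. For $\mathrm{COMP}$, it is over concurrent adversaries. A mechanism is $(\alpha,\varepsilon)$-RDP if $\varepsilon_\alpha\le\varepsilon$ for every ordered pair of neighboring data sets.

For one-round systems, that is, channels, this is the amortized divergence of [WBHK20]. Side information cannot be dropped from the definition. Without it, additivity fails even for two channels used one after the other [FFRS20]. Our results show that $\varepsilon_\alpha(\mathcal M)$ is the least $\varepsilon$ such that $n$ sequential copies of $\mathcal M$ lose at most $n\varepsilon$ for every $n$.

### 1.2 Quantum Privacy in Concurrent Compositions

Under Definition 2, sequential composition follows from a telescoping sum. For concurrent composition, Lyu conditions each mechanism on its transcript and tracks the privacy budget that remains. A quantum session has no transcript to condition on, because the memory of a paused mechanism may be entangled with everything else.

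This obstacle has real consequences. Appendix B describes a two-round mechanism for which two interleaved copies reveal $b$ with certainty, although no finite number of sequential copies does.

The results for channels also leave a gap. With one round, every parallel adversary can be run sequentially. With two or more rounds, neither class contains the other. A bound on concurrent adversaries in terms of parallel ones would therefore not show that sequential accounting is safe.

## 2 Our Results

All results concern independent, finite-dimensional mechanisms with finitely many rounds.

**Concurrent composition.** Our first result is an exact composition theorem.

**Theorem 1.** *For every $\alpha\in[1,\infty)$ and all quantum interactive mechanisms $\mathcal M_1,\dots,\mathcal M_k$,*
$$\varepsilon_\alpha\big(\mathrm{COMP}(\mathcal M_1,\dots,\mathcal M_k)\big)=\sum_{i=1}^k\varepsilon_\alpha(\mathcal M_i).$$
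*In particular, if each $\mathcal M_i$ is $(\alpha,\varepsilon_i)$-RDP in the sense of Definition 2, then their concurrent composition is $(\alpha,\sum_i\varepsilon_i)$-RDP.*

The next result involves no side information. Let $L^{\rm seq}_\alpha$ and $L^{\rm con}_\alpha$ be the suprema of $D_\alpha(\mathrm{Out}^0\|\mathrm{Out}^1)$ over sequential and concurrent adversaries that start with no information about $b$.

Let $R$ and $S$ be the Choi operators of $\mathcal M^0$ and $\mathcal M^1$. The one-sided pure privacy parameter of $\mathcal M$ is $\Lambda(\mathcal M)=\inf\{\lambda:R\le e^\lambda S\}$. It is finite exactly when $\operatorname{supp}R\subseteq\operatorname{supp}S$.

**Theorem 2.** *Let $\alpha>1$ and $\Lambda=\sum_i\Lambda(\mathcal M_i)$. Then*
$$L^{\rm seq}_\alpha\le L^{\rm con}_\alpha\le\sum_i\varepsilon_\alpha(\mathcal M_i)\le\min\Big\{L^{\rm seq}_\alpha+\tfrac{2\alpha}{\alpha-1}\log(5+3\Lambda),\ \ L^{\rm seq}_{2\alpha}+\tfrac{2\alpha}{\alpha-1}\log8\Big\}.$$
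*The same holds with parallel adversaries in place of sequential ones.*

For fixed $\alpha$ and bounded $\Lambda(\mathcal M_i)$, interleaving thus adds $O(\log k)$ to the loss, whatever the dimensions and the numbers of rounds.

**Stein's lemma for quantum networks.** Give the adversary $n$ copies of $\mathcal M$, and require it to accept with probability at most $e^{-nr}$ when $b=1$. Let $p_n(r)$ be the supremum of its acceptance probability when $b=0$.

**Theorem 3.** *Suppose $\Lambda(\mathcal M)<\infty$. Then $\varepsilon_1(\mathcal M)=\lim_{\alpha\downarrow1}\varepsilon_\alpha(\mathcal M)$. The following hold for sequential, parallel and concurrent adversaries alike.*

1. *If $r<\varepsilon_1(\mathcal M)$, then $p_n(r)\to1$.*
2. *If $r>\varepsilon_1(\mathcal M)$, then*
$$\lim_{n\to\infty}-\frac1n\log p_n(r)=H(r):=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(r-\varepsilon_\alpha(\mathcal M)\big)>0.$$

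The limits on concurrent adversaries in Theorems 1–3 also hold for processes with no definite causal order.

**A single-copy characterization.** Definition 2 optimizes over side information of unbounded dimension. We replace it by a convex problem about matrices of the size of one copy.

Call the Choi operator of a system a *comb*. Call a matrix-valued function on the strip $0\le\operatorname{Re}z\le1$ *admissible* if it is bounded and continuous, and analytic in the interior.

**Theorem 4.** *Let $\alpha>1$, $\theta=1-1/\alpha$ and $\Lambda(\mathcal M)<\infty$. Then $\varepsilon_\alpha(\mathcal M)$ is the infimum of all $\varepsilon$ for which some admissible $F$, with values in the operators on $\operatorname{supp}S$, satisfies:*

- *$F(\theta)=R^{1/2}$;*
- *for every real $t$, there is a comb $E_t$ with $F(it)F(it)^\dagger\le E_t$;*
- *for every real $t$, we have $F(1+it)F(1+it)^\dagger\le e^{\varepsilon}S$.*

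*Moreover, let $S$ have dimension $d$ and least nonzero eigenvalue $\mu$. For $\eta\in(0,1)$, a semidefinite program of size $\mathrm{poly}(d,1/\theta,1/\eta,\log(2+1/\mu))$ determines $\varepsilon_\alpha(\mathcal M)$ to within $\eta$.*

**Related work.** Hirche [Hir23] studied parallel, successive, nested and general strategies for discriminating quantum networks. He showed that they have the same Stein exponent for classical networks and left the quantum case open. Theorem 3 settles it.

Much is known for channels.

- Amortized and regularized divergences agree at order one [FFRS20] and above it. The latter result is due to Fawzi and Fawzi [FF21], who also found the strong converse exponent.
- Wang and Yang [WY26] proved continuity at order one, and hence the strong converse.
- Zhu and Wang [ZW26] proved a Stein theorem that allows indefinite causal order. Huang and Wilde [HW26] bound such processes by the geometric Rényi divergence.
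- The convex hierarchies of [FF21, FST22] approximate the regularized divergence through tensor powers, at a cost that is not polynomial in the dimension.

We are not aware of a result like Theorem 4 even for channels. On the privacy side, quantum Rényi privacy was defined in [HRS23], and [AN26] studies composition of one-round quantum mechanisms.

We use two ideas from [WY26]. One is the approximation in Lemma 3, whose channel version goes back to Gour, together with the splitting into pieces that it allows. The other is the three-term argument of Section 4.2. Complex interpolation was applied to the divergence of states in [Bei13, BST18], and to additivity problems in [DJKR06]. Our main new step is Lemma 2, which uses duality to show that an interpolation norm does not depend on the class of adversaries.

## 3 Implications of Our Results

**Privacy accounting.** Suppose each $\mathcal M_i$ is $(\alpha,\alpha\rho_i)$-RDP for all $\alpha>1$, and let $\rho=\sum_i\rho_i$. By Theorem 1 and inequality (2) below, the composition is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private. This holds even against analysts who pool their quantum memories in the middle of their sessions.

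Lyu also asked about composition with adaptively chosen parameters. Classical answers appear in [FZ21, HST+23], and Theorem 4 gives a quantum one.

**Corollary 1.** *Fix $\alpha>1$, a budget $B$, and a finite list of mechanisms. A concurrent adversary opens at most $k$ fresh sessions, choosing each mechanism from the list by a measurement at any time. A filter refuses any request that would raise the sum of the opened parameters $\varepsilon_\alpha$ above $B$. Then $D_\alpha(\mathrm{Out}^0\|\mathrm{Out}^1)\le B$.*

**Optimal attacks are simple.** Our lower bounds use only *separable* adversaries, defined in Section 4. Such an adversary is a coherent superposition of strategies that treat the sessions independently, followed by a joint measurement. In the settings of Theorems 2 and 3, passing answers from one session into another improves no asymptotic rate.

## 4 Proof of Main Results

Lyu's proof views the Rényi divergence as an $L^p$ norm and applies Hölder duality one round at a time. We define a norm for the whole mechanism by interpolating between two simpler ones. The first measures how far an operator is from being dominated by a comb. The second measures pure privacy. Both behave well under tensor products, and so do their duals, which makes the interpolated norm exactly multiplicative. We then show that this norm is close to the loss that an adversary can achieve.

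**Notation.** Let $\mathcal H$ be the tensor product of all message registers of a system. We write $\|\cdot\|_p$ for Schatten norms and take powers of a positive operator on its support. We use the standard description of quantum networks.

**Fact 1** ([GW07, CDP08, CDP09]).

(a) *Combs are exactly the operators $R=R_\ell\ge0$ on $\mathcal H$ with $\operatorname{tr}_{Y_t}R_t=R_{t-1}\otimes I_{X_t}$ for all $t$ and $R_0=1$.*

(b) *An adversary's final state is $\Phi(R)$ for a completely positive map $\Phi$. Call $T=\Phi^*(I)$ its tester. The testers form a compact convex set that contains $I/\prod_t\dim X_t$. For each tester $T$, some adversary has $\Phi(R)=T^{1/2}RT^{1/2}$.*

(c) *For $P\ge0$, the maximum of $\operatorname{tr}(TP)$ over testers is the least $c$ such that $P\le cE$ for some comb $E$.*

For $k$ systems, define
$$\mathcal T^{\rm sep}=\operatorname{conv}\{T_1\otimes\dots\otimes T_k:\ T_i\text{ is a tester for system }i\},$$
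$$\mathcal T^{\rm all}=\{T\ge0:\ \operatorname{tr}T(E_1\otimes\dots\otimes E_k)=1\text{ for all combs }E_i\}.$$
Both sets are compact and convex.

A concurrent adversary also acts on $\bigotimes_iR_i$ by a completely positive map $\Phi$. To see this, complete unfinished sessions with dummy queries and sum over the possible orders. Its tester $T$ lies in $\mathcal T^{\rm all}$, as does the tester of a process with indefinite causal order. Factoring $T^{1/2}$ out of the Kraus operators shows that $\Phi$ is the map $X\mapsto T^{1/2}XT^{1/2}$ followed by a channel.

Call an adversary *separable* if its tester lies in $\mathcal T^{\rm sep}$. The sequential composition of $k$ systems is itself a system. Its set of testers is convex and contains all products, so it contains $\mathcal T^{\rm sep}$. The same holds for the parallel composition. By Fact 1(b), every separable adversary can be run sequentially and can also be run in parallel.

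If some $\Lambda(\mathcal M_i)$ is infinite, a tester proportional to $I$ gives infinite divergence, and Theorems 1 and 2 are trivial. We assume from now on that all $\Lambda(\mathcal M_i)$ are finite.

Put $R=\bigotimes_iR_i$, $S=\bigotimes_iS_i$ and $V=R^{1/2}$. Let $\mathcal T$ be any compact convex set with $\mathcal T^{\rm sep}\subseteq\mathcal T\subseteq\mathcal T^{\rm all}$. For a single mechanism, $\mathcal T$ is its set of testers. Define
$$\rho_T=T^{1/2}RT^{1/2},\qquad\sigma_T=T^{1/2}ST^{1/2},$$
$$D^{\mathcal T}_\alpha=\sup_{T\in\mathcal T}D_\alpha(\rho_T\|\sigma_T),\qquad\delta_{\mathcal T}(\gamma)=\max_{T\in\mathcal T}\operatorname{tr}(\rho_T-\gamma\sigma_T)_+ .$$

Suppose a test accepts $\rho$ with probability $p$ and $\sigma$ with probability $q$. For $\alpha>1$, data processing gives
$$p^\alpha\le\big(q\,e^{D_\alpha(\rho\|\sigma)}\big)^{\alpha-1}.\tag{1}$$
The projector onto the positive part of $\rho-\gamma\sigma$ has $q\le p/\gamma$ and $\operatorname{tr}(\rho-\gamma\sigma)_+\le p$. Hence
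$$\delta_{\mathcal T}(\gamma)\le\big(e^{D_\alpha^{\mathcal T}}/\gamma\big)^{\alpha-1}.\tag{2}$$

### 4.1 Orders Above One

Fix $\alpha>1$ and let $\theta=1-1/\alpha$.

**Two norms and their interpolation.** For an operator $F$ on $\mathcal K=\operatorname{supp}S$, define
$$\|F\|_{(0)}=\max_{T\in\mathcal T}\|T^{1/2}F\|_2,\qquad\|F\|_{(1)}=\|S^{-1/2}F\|_\infty .$$
Both are norms. We have $\|F\|_{(1)}\le c$ exactly when $FF^\dagger\le c^2S$, and therefore $\|F\|_{(0)}\le\|F\|_{(1)}$. Also $\|V\|_{(0)}=1$ and $\|V\|_{(1)}=e^{\Lambda/2}$.

Calderón's interpolation norm is
$$\|X\|_{[\theta]}=\inf\Big\{\max_{j\in\{0,1\}}\sup_{t\in\mathbb R}\|F(j+it)\|_{(j)}:\ F\text{ admissible},\ F(\theta)=X\Big\}.$$

**Fact 2** ([BL76, Chapter 4]; for (d), see [Bei13]). *Parts (a)–(c) hold for any two norms on a finite-dimensional complex space.*

(a) *$\|\cdot\|_{[\theta]}$ is a norm, and $\|X\|_{[\theta]}\le\|X\|_{(0)}^{1-\theta}\|X\|_{(1)}^{\theta}$.*

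(b) *The dual of $\|\cdot\|_{[\theta]}$ equals the norm obtained by interpolating the two dual norms.*

(c) *For admissible $F$, $\log\|F(\theta)\|_{[\theta]}$ is at most the average of $\log\|F(j+it)\|_{(j)}$ under the harmonic measure of the strip at $\theta$. This measure gives the line $\operatorname{Re}z=1$ mass $\theta$.*

(d) *If $G$ is admissible, and $\|G(it)\|_2\le c_0$ and $\|G(1+it)\|_\infty\le c_1$ for all $t$, then $\|G(\theta)\|_{2\alpha}\le c_0^{1-\theta}c_1^\theta$.*

We first show that the interpolated norm bounds the privacy loss.

**Lemma 1.** $\exp(\theta D^{\mathcal T}_\alpha/2)\le\|V\|_{[\theta]}$.

*Proof.* Let $F$ be admissible, with $F(\theta)=V$ and both boundary norms at most $c$. Fix $T\in\mathcal T$ and put
$$G(z)=\sigma_T^{-z/2}\,T^{1/2}F(z).$$
The range of $T^{1/2}F(z)$ lies in $T^{1/2}\mathcal K=\operatorname{supp}\sigma_T$, where imaginary powers of $\sigma_T$ are unitary. So $\|G(it)\|_2=\|T^{1/2}F(it)\|_2\le c$.

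The operator $\sigma_T^{-1/2}T^{1/2}S^{1/2}$ is a contraction, since its product with its adjoint is a projector. So $\|G(1+it)\|_\infty\le\|S^{-1/2}F(1+it)\|_\infty\le c$.

Fact 2(d) gives $\|G(\theta)\|_{2\alpha}\le c$. Finally, $G(\theta)G(\theta)^\dagger=\sigma_T^{-\theta/2}\rho_T\,\sigma_T^{-\theta/2}$, so $\|G(\theta)\|_{2\alpha}=\exp(\theta D_\alpha(\rho_T\|\sigma_T)/2)$. ∎

The next lemma is the core of the proof. Its right-hand side does not depend on $\mathcal T$.

**Lemma 2.** *Let $V_i=R_i^{1/2}$. For every compact convex $\mathcal T$ between $\mathcal T^{\rm sep}$ and $\mathcal T^{\rm all}$,*
$$\|V_1\otimes\dots\otimes V_k\|_{[\theta]}=\prod_i\|V_i\|_{[\theta]}.$$

*Proof.* Call a family of norms *submultiplicative* if $\|\bigotimes_iF_i\|\le\prod_i\|F_i\|$ always holds. A tensor product of admissible functions is admissible. So if both endpoint norms are submultiplicative, their interpolation is too.

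*Upper bound.* The norm $\|\cdot\|_{(1)}$ is multiplicative. By Fact 1(c), there are combs $E_i$ with $F_iF_i^\dagger\le\|F_i\|_{(0)}^2E_i$. For $T\in\mathcal T\subseteq\mathcal T^{\rm all}$, this gives
$$\operatorname{tr}\Big(T\bigotimes_iF_iF_i^\dagger\Big)\le\prod_i\|F_i\|_{(0)}^2 .$$
Thus $\|\cdot\|_{(0)}$ is submultiplicative, and so is $\|\cdot\|_{[\theta]}$.

*Lower bound.* Take duals with respect to the bilinear pairing $\operatorname{tr}(WF)$. The dual of $\|\cdot\|_{(1)}$ is $\|WS^{1/2}\|_1$, which is multiplicative. We show that the dual of $\|\cdot\|_{(0)}$ is submultiplicative.

Suppose $\|W_i\|_{(0)}^*\le1$. For an operator $F$ on $\operatorname{supp}S_i$ and a tester $T$ for system $i$, let
$$g(F,T)=\|T^{1/2}F\|_2^2-2\operatorname{Re}\operatorname{tr}(W_iF)+1 .$$
This function is convex in $F$ and affine in $T$. Also $\max_Tg(F,T)\ge(\|F\|_{(0)}-1)^2\ge0$. The testers form a compact convex set, so the minimax theorem gives one tester $T_i$ with $g(F,T_i)\ge0$ for all $F$. Replacing $F$ by its complex multiples yields
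$$|\operatorname{tr}(W_iF)|\le\|T_i^{1/2}F\|_2\qquad\text{for all }F.$$
By the Riesz representation theorem, there is $A_i$ with $\|A_i\|_2\le1$ and $\operatorname{tr}(W_iF)=\operatorname{tr}(A_i^\dagger T_i^{1/2}F)$ for all $F$.

Let $W$, $A$ and $T$ be the tensor products of the $W_i$, the $A_i$ and the $T_i$. The identity $\operatorname{tr}(WF)=\operatorname{tr}(A^\dagger T^{1/2}F)$ holds for product operators $F$, and by linearity for all operators $F$ on $\mathcal K$. Since $T\in\mathcal T^{\rm sep}\subseteq\mathcal T$, the Cauchy–Schwarz inequality gives $|\operatorname{tr}(WF)|\le\|F\|_{(0)}$. Hence $\|W\|^*_{(0)}\le1$.

By Fact 2(b), the dual of $\|\cdot\|_{[\theta]}$ is therefore submultiplicative. Now choose $W_i$ with $\|W_i\|_{[\theta]}^*=1$ and $\operatorname{tr}(W_iV_i)=\|V_i\|_{[\theta]}$. Then
$$\prod_i\|V_i\|_{[\theta]}=\operatorname{tr}\Big(\bigotimes_iW_i\cdot\bigotimes_iV_i\Big)\le\Big\|\bigotimes_iV_i\Big\|_{[\theta]}.\qquad∎$$

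**A converse to Lemma 1.** We next show that some adversary in $\mathcal T$ nearly attains the norm. The tool is a decomposition of $V$ into a purely private part and a small remainder.

**Lemma 3.** *For every $\gamma>0$, there is an operator $U$ on $\mathcal K$ with*
$$\|U\|_{(1)}\le\sqrt\gamma\qquad\text{and}\qquad\|V-U\|_{(0)}\le\sqrt{\delta_{\mathcal T}(\gamma)}.$$

*Proof.* Fix $T\in\mathcal T$ and let $\Delta=(\rho_T-\gamma\sigma_T)_+$, so that $\rho_T\le\gamma\sigma_T+\Delta$. Recall that $AA^\dagger\le BB^\dagger$ implies $A=BC$ for a contraction $C$. Apply this to $A=T^{1/2}V$ and the block row $B=[\sqrt\gamma\,T^{1/2}S^{1/2},\ \Delta^{1/2}]$. We obtain contractions $C_1:\mathcal K\to\mathcal K$ and $C_2$ with
$$T^{1/2}V=\sqrt\gamma\,T^{1/2}S^{1/2}C_1+\Delta^{1/2}C_2 .$$
Then $U=\sqrt\gamma\,S^{1/2}C_1$ satisfies $\|U\|_{(1)}\le\sqrt\gamma$ and
$$\|T^{1/2}(V-U)\|_2^2\le\operatorname{tr}\Delta\le\delta_{\mathcal T}(\gamma).$$

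The left-hand side is convex in $U$ and affine in $T$, and both variables range over compact convex sets. By the minimax theorem, a single $U$ works for all $T$. ∎

**Lemma 4.** *We have*
$$\|V\|_{[\theta]}\le(5+3\Lambda)\exp(\theta D_\alpha^{\mathcal T}/2)\qquad\text{and}\qquad\|V\|_{[\theta]}\le8\exp(\theta D_{2\alpha}^{\mathcal T}/2).$$

*Proof.* Let $\beta\ge\alpha$, $B=D^{\mathcal T}_\beta\ge0$ and $J=\lceil\Lambda/\log4\rceil$. For $0\le j<J$, let $U_j$ be given by Lemma 3 with $\gamma=4^je^B$. Let $U_J=V$. By (2) at order $\beta$, for all $0\le j\le J$,
$$\|U_j\|_{(1)}\le2^je^{B/2},\qquad\|V-U_j\|_{(0)}\le2^{-j(\beta-1)} .$$
In particular $\|U_0\|_{(0)}\le2$. Fact 2(a) gives $\|U_0\|_{[\theta]}\le2e^{\theta B/2}$ and
$$\|U_{j+1}-U_j\|_{[\theta]}\le\big(2\cdot2^{-j(\beta-1)}\big)^{1/\alpha}\big(3\cdot2^je^{B/2}\big)^{\theta}\le3\cdot2^{-j(\beta-\alpha)/\alpha}\,e^{\theta B/2}.$$
By the triangle inequality,
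$$\|V\|_{[\theta]}\le e^{\theta B/2}\Big(2+3\sum_{j=0}^{J-1}2^{-j(\beta-\alpha)/\alpha}\Big).$$
For $\beta=\alpha$, the bracket equals $2+3J\le5+3\Lambda$. For $\beta=2\alpha$, it is at most $8$. ∎

**Wrap-up.** For a single mechanism, define $\varepsilon^*_\alpha(\mathcal M)=\frac2\theta\log\|V\|_{[\theta]}$. Lemmas 1, 2 and 4 give
$$D_\alpha^{\mathcal T^{\rm all}}\le\sum_i\varepsilon_\alpha^*(\mathcal M_i)\le\min\Big\{D_\alpha^{\mathcal T^{\rm sep}}+\tfrac2\theta\log(5+3\Lambda),\ \ D_{2\alpha}^{\mathcal T^{\rm sep}}+\tfrac2\theta\log8\Big\}.\tag{3}$$
We show that $\varepsilon^*_\alpha=\varepsilon_\alpha$.

A pair of states $\omega=(\omega^0,\omega^1)$ with finite divergence is a one-round mechanism with a trivial query. Its only tester is $I$. Apply (3) to $n$ copies of $\omega$, divide by $n$, and let $n\to\infty$. Additivity of $D_\alpha$ gives $\varepsilon_\alpha^*(\omega)=D_\alpha(\omega^0\|\omega^1)$.

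We may therefore treat side information as one more mechanism. By (3) and data processing, every concurrent adversary satisfies
$$D_\alpha(\mathrm{Out}^0\|\mathrm{Out}^1)\le D_\alpha(\omega^0\|\omega^1)+\sum_i\varepsilon^*_\alpha(\mathcal M_i).\tag{4}$$
The case $k=1$ gives $\varepsilon_\alpha\le\varepsilon^*_\alpha$.

Conversely, a sequential adversary enters each session with its current memory as side information. Against $n$ copies of $\mathcal M$, it therefore reaches divergence at most $n\varepsilon_\alpha(\mathcal M)$. Separable adversaries can be run sequentially, so (3) gives
$$n\varepsilon_\alpha^*(\mathcal M)\le n\varepsilon_\alpha(\mathcal M)+\tfrac2\theta\log\big(5+3n\Lambda(\mathcal M)\big).$$
Letting $n\to\infty$ shows $\varepsilon_\alpha^*\le\varepsilon_\alpha$.

*Proof of Theorem 2.* Substitute $\varepsilon_\alpha^*=\varepsilon_\alpha$ in (3). Concurrent adversaries have testers in $\mathcal T^{\rm all}$, and separable adversaries can be run sequentially or in parallel. ∎

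*Proof of Theorem 1 for $\alpha>1$.* The upper bound is (4). For the lower bound, regard the sequential composition as one mechanism. Its set of testers lies between $\mathcal T^{\rm sep}$ and $\mathcal T^{\rm all}$. By Lemma 2 and the identity $\varepsilon_\alpha=\varepsilon^*_\alpha$, its parameter is $\sum_i\varepsilon_\alpha(\mathcal M_i)$. Concurrent adversaries include sequential ones. ∎

*Proof of the formula in Theorem 4.* By Fact 1(c), the two boundary conditions say that $\|F(it)\|_{(0)}\le1$ and $\|F(1+it)\|_{(1)}\le e^{\varepsilon/2}$. They hold exactly when $e^{-\varepsilon(z-\theta)/2}F(z)$ has both boundary norms at most $e^{\theta\varepsilon/2}$. So the infimum is $\varepsilon_\alpha^*(\mathcal M)=\varepsilon_\alpha(\mathcal M)$. ∎

The semidefinite program is constructed in Appendix A.2.

### 4.2 Order One

Fix $\mathcal M$ and write $\Lambda=\Lambda(\mathcal M)<\infty$. By Theorem 2, for $\alpha>1$ the parameter $\varepsilon_\alpha(\mathcal M)$ is the limit of $L_\alpha^{\rm seq}/n$ for $n$ copies. It is therefore nonnegative and nondecreasing in $\alpha$. Let
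$$e_+=\lim_{\alpha\downarrow1}\varepsilon_\alpha(\mathcal M).$$

For $n$ copies we use $\mathcal T=\mathcal T^{\rm sep}$, and we write $V_n=V^{\otimes n}$ and $\delta_n(r)=\delta_{\mathcal T}(e^{nr})$. The next proof follows the argument of [WY26] for channels. Lemma 2 lets us run it with separable adversaries only.

**Lemma 5.** *If $r<e_+$, then $\delta_n(r)\to1$.*

*Proof.* Suppose not. Then there is $c\in(0,1)$ with $\delta_n(r)\le c^2$ for infinitely many $n$. We consider only those $n$.

Fix $s>e_+$ and choose $\beta>1$ with $\varepsilon_\beta(\mathcal M)<s$. By (2) and (3), $\delta_n(s)\le e^{-2an}$ for some $a>0$. Let $U$ and $U'$ be given by Lemma 3 with $\gamma=e^{nr}$ and $\gamma=e^{ns}$. We split $V_n$ into three terms, whose norms are bounded as follows.

| Term | Bound in norm $(0)$ | Bound in norm $(1)$ |
|---|---|---|
| $U$ | $2$ | $e^{nr/2}$ |
| $U'-U$ | $c+e^{-an}$ | $2e^{ns/2}$ |
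| $V_n-U'$ | $e^{-an}$ | $2e^{n\max(\Lambda,s)/2}$ |

Fix $t>0$. For $n>2t$, take $\theta=2t/n$ and $\alpha=1/(1-\theta)$. Lemma 2 gives $\|V_n\|_{[\theta]}=e^{t\varepsilon_\alpha(\mathcal M)}\ge e^{te_+}$. By the triangle inequality and Fact 2(a),
$$e^{te_+}\le2e^{tr}+(c+e^{-an})^{1-\theta}\,2^\theta e^{ts}+e^{-an(1-\theta)}\,2^\theta e^{t\max(\Lambda,s)} .$$
Letting $n\to\infty$ gives $e^{te_+}\le2e^{tr}+ce^{ts}$.

The constant $c$ does not depend on $s$ or $t$. Let $s\downarrow e_+$, divide by $e^{te_+}$, and let $t\to\infty$. We get $1\le c$, a contradiction. ∎

*Proof of Theorem 3.* Let $r<e_+$. By Lemma 5, there are separable adversaries whose acceptance probabilities $p$ and $q$, under $b=0$ and $b=1$, satisfy $p-e^{nr}q\to1$. Hence $p\to1$, and $q\le e^{-nr}$ for large $n$. This proves item 1 with $e_+$ in place of $\varepsilon_1(\mathcal M)$.

By data processing, these adversaries reach relative entropy at least $p\,nr-\log2$. They can be run sequentially, so they reach at most $n\varepsilon_1(\mathcal M)$. Thus $\varepsilon_1(\mathcal M)\ge e_+$. Letting $\alpha\downarrow1$ in (4), with the adversary and the side information fixed, gives $\varepsilon_1(\mathcal M)\le e_+$. So $\varepsilon_1(\mathcal M)=e_+$.

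Now let $r>e_+$, which implies $H(r)>0$. By (1) and (3), every adversary with $q\le e^{-nr}$ has $p\le e^{-n\theta(r-\varepsilon_\alpha(\mathcal M))}$ for all $\alpha>1$. Hence $p_n(r)\le e^{-nH(r)}$. Appendix A.1 shows that separable adversaries attain this exponent. ∎

*Proof of Theorem 1 for $\alpha=1$.* For the upper bound, let $\alpha\downarrow1$ in (4) and use $\varepsilon_1=\lim_{\alpha\downarrow1}\varepsilon_\alpha$ for each mechanism. For the lower bound, apply the same limit to the sequential composition, regarded as one mechanism. ∎

## 5 Conclusion and Future Directions

For independent finite-dimensional quantum mechanisms, Rényi privacy losses of order $\alpha\ge1$, measured with side information, add exactly under concurrent composition. The Stein and strong converse exponents of a quantum network are the same for sequential, parallel and interleaved strategies.

Three questions remain.

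- We have no polynomial bound on how fast $\varepsilon_\alpha$ approaches $\varepsilon_1$. Such a bound would extend the efficient approximation in Theorem 4 to the Stein exponent.
- Appendix B separates sequential from concurrent adversaries below order one, but its mechanism has $\Lambda=\infty$. We do not know whether the two rates can differ there when $R$ and $S$ have the same support.
- Our constants do not depend on the dimension, which suggests an extension to infinite-dimensional systems. The duality and minimax steps would need new arguments.

## A Appendix: Missing Proofs

### A.1 The Strong Converse Exponent

To finish Theorem 3, we show that separable adversaries achieve $\limsup_n-\frac1n\log p_n(r)\le H(r)$ when $r>\varepsilon_1(\mathcal M)$.

We use the theorem of Mosonyi and Ogawa [MO15]. Let $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and $r'>0$, and consider tests that accept $\sigma^{\otimes N}$ with probability at most $e^{-Nr'}$. The best probability of accepting $\rho^{\otimes N}$ decays in $N$ with exponent
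$$\sup_{\alpha>1}\frac{\alpha-1}\alpha\big(r'-D_\alpha(\rho\|\sigma)\big).$$

We need one adversary that is good at all orders at once. Fix a block length $m\ge2$. For $1\le j<m$, put $\theta_j=j/m$ and $\alpha_j=1/(1-\theta_j)$. By (3), there is a separable tester $T_j$ for $m$ copies with
$$\theta_jD_{\alpha_j}(\rho_{T_j}\|\sigma_{T_j})\ge\theta_jm\,\varepsilon_{\alpha_j}(\mathcal M)-2\log(5+3m\Lambda)-1 .$$
The block adversary picks $j$ uniformly, records it, and runs $T_j$. Let $\rho$ and $\sigma$ be its two final states. They are block diagonal, so $e^{(\alpha-1)D_\alpha(\rho\|\sigma)}$ is the average over $j$ of the same quantity for $T_j$. Hence
$$\theta_jD_{\alpha_j}(\rho\|\sigma)\ge\theta_jm\,\varepsilon_{\alpha_j}(\mathcal M)-C_m,\qquad C_m=2\log(5+3m\Lambda)+1+\log m .$$

Run this adversary on $N=\lfloor n/m\rfloor$ blocks and apply the optimal test with $r'=(m+1)r$. The resulting adversary is separable, and $Nr'\ge nr$ for large $n$.

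Given $\alpha>1$, let $\theta=1-1/\alpha$ and $j=\lfloor\theta m\rfloor$. Then $\theta r'\le jr+2r$. If $j\ge1$, monotonicity gives $\theta D_\alpha(\rho\|\sigma)\ge\theta_jD_{\alpha_j}(\rho\|\sigma)$. If $j=0$, we use $D_\alpha\ge0$. In both cases,
$$\theta\big(r'-D_\alpha(\rho\|\sigma)\big)\le mH(r)+2r+C_m .$$
The exponent per copy is therefore at most $H(r)+(2r+C_m)/m$. Letting $m\to\infty$ completes the proof. ∎

### A.2 The Semidefinite Program

We prove the last claim of Theorem 4. Let $\zeta=\theta\eta/6$. It suffices to determine $\log\|V\|_{[\theta]}$ to within $3\zeta$.

Put $\kappa=\max\{e,\sqrt{d/\mu}\}$. The tester proportional to $I$ shows that
$$\|F\|_{(0)}\le\|F\|_{(1)}\le\kappa\|F\|_{(0)}.$$

Map the strip conformally onto the unit disc, sending $\theta$ to $0$. Harmonic measure becomes normalized arc length, and the line $\operatorname{Re}z=1$ becomes an arc $\Gamma$ of length $\theta$. Let $\tau=\min\{\theta/4,\zeta/\log\kappa\}$. Let $\Gamma'$ be the closed arc obtained by removing length $\tau$ from each end of $\Gamma$. For a matrix polynomial $P$ with $P(0)=V$, define
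$$c(P)=\max\Big\{\sup_{|w|=1}\|P(w)\|_{(0)},\ \sup_{w\in\Gamma'}\|P(w)\|_{(1)}\Big\}.$$

**Every polynomial gives an upper bound.** On $\Gamma\setminus\Gamma'$ we have $\|P(w)\|_{(1)}\le\kappa\,c(P)$. By Fact 2(c),
$$\|V\|_{[\theta]}\le\kappa^{2\tau}c(P)\le e^{2\zeta}c(P).$$

**Low degree suffices.** Take an admissible $F$ with value $V$ and boundary norms at most $c$, and transfer it to the disc. Almost everywhere on the circle, $\|F\|_{(0)}\le c$ and $\|F\|_{(1)}\le\kappa c$. On $\Gamma$, we have $\|F\|_{(1)}\le c$.

Convolve $F$ on the circle with the probability density proportional to $\cos^{2N}(\pi u)$, where $|u|\le1/2$. This density is a trigonometric polynomial of degree $N$. The result is therefore a polynomial $P$ of degree at most $N$ with $P(0)=V$.

The density has mass at most $(2N+1)e^{-\pi^2N\tau^2}$ outside $[-\tau,\tau]$. This is at most $\zeta/\kappa$ for some $N=O(\tau^{-2}\log(\kappa/(\zeta\tau)))$. Convexity of the norms then gives $c(P)\le(1+\zeta)c$.

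**Finitely many constraints suffice.** We use Videnskii's inequality [BE95, Section 5.1]. For a real trigonometric polynomial $g$ of degree at most $N$, with $N\ge2$ and $0<\omega\le\pi/2$, it states that
$$\sup_{[-\omega,\omega]}|g'|\le2N^2\cot(\omega/2)\sup_{[-\omega,\omega]}|g|.$$
Split the circle and $\Gamma'$ into two equal arcs each. Apply the inequality to the real parts of linear functionals of $P$. It follows that each supremum in $c(P)$ is at most $1+\zeta$ times the maximum over a grid of $O(N^2/\zeta)$ points.

At a grid point $w$, the conditions $\|P(w)\|_{(1)}\le c$ and $\|P(w)\|_{(0)}\le c$ are respectively
$$\begin{pmatrix}cS&P(w)\\P(w)^\dagger&cI\end{pmatrix}\ge0\qquad\text{and}\qquad\begin{pmatrix}E_w&P(w)\\P(w)^\dagger&cI\end{pmatrix}\ge0,$$
where the variable $E_w$ must be $c$ times a comb. By Fact 1(a), these are semidefinite constraints.

Minimize $c$ subject to them, over polynomials of degree at most $N$ with $P(0)=V$. The optimum lies between $e^{-3\zeta}\|V\|_{[\theta]}$ and $e^{\zeta}\|V\|_{[\theta]}$, and the program has the stated size. ∎

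### A.3 Proof of Corollary 1

Entries of the list with $\Lambda=\infty$ are never opened, so we discard them. We may assume that the adversary records the sequence $u=(u_1,\dots,u_j)$ of entries that it opens. Write $R_u=\bigotimes_iR_{u_i}$, and define $S_u$ likewise.

The final states are $\bigoplus_u\Phi_u(R_u)$ and $\bigoplus_u\Phi_u(S_u)$ for completely positive maps $\Phi_u$. The sums range over the sequences that the filter allows. Let $T_u=\Phi_u^*(I)$. By data processing, it suffices to bound the divergence between
$$\rho=\bigoplus_uT_u^{1/2}R_uT_u^{1/2}\qquad\text{and}\qquad\sigma=\bigoplus_uT_u^{1/2}S_uT_u^{1/2}.$$

Suppose we replace each entry $v$ by an arbitrary comb $E_v$ on the same registers, and leave the filter's numbers unchanged. The total probability is still one, so
$$\sum_u\operatorname{tr}\Big(T_u\bigotimes_iE_{u_i}\Big)=1.\tag{5}$$

Fix $\eta>0$. For each entry $v$, take $F_v$ from Theorem 4 with $\varepsilon=\varepsilon_\alpha(\mathcal M_v)+\eta$, and let
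$$G(z)=\sigma^{-z/2}\bigoplus_uT_u^{1/2}\bigotimes_iF_{u_i}(z).$$
By (5), $\|G(it)\|_2\le1$. The operator norm of a direct sum is the maximum over its blocks. So the argument of Lemma 1 and the filter's rule give $\|G(1+it)\|_\infty\le e^{(B+k\eta)/2}$.

By Fact 2(d),
$$e^{\theta D_\alpha(\rho\|\sigma)/2}=\|G(\theta)\|_{2\alpha}\le e^{\theta(B+k\eta)/2}.$$
Letting $\eta\to0$ completes the proof. ∎

## B An Example Where Interleaving Helps

We turn the hedging game of Molina and Watrous [MW12] into a mechanism. Let $c=\cos(\pi/8)$ and $s=\sin(\pi/8)$.

1. In the first round, the mechanism prepares $(|00\rangle+|11\rangle)/\sqrt2$, sends one qubit and keeps the other.
2. In the second round, it receives a qubit and measures whether its two qubits are in the state $v=c|00\rangle+s|11\rangle$. If so, it returns $b$. Otherwise it returns $\bot$.

**Proposition 1.** *A parallel adversary learns $b$ with certainty from two copies of this mechanism. A sequential adversary with $n$ copies and no side information has final states at trace distance at most $1-s^{2n}$. For every $\alpha\in[1/2,1)$, those states satisfy*
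$$D_\alpha(\mathrm{Out}^0\|\mathrm{Out}^1)\le\frac{n}{1-\alpha}\log\frac1{s^2}.$$

*Proof.* The parallel adversary multiplies the component $|00\rangle$ of its two qubits by $-1$ and returns them. Write $\bar0=00$ and $\bar1=11$ for the two qubits now held by one mechanism. The joint state is
$$\tfrac12\big(-|\bar0\bar0\rangle+|\bar0\bar1\rangle+|\bar1\bar0\rangle+|\bar1\bar1\rangle\big).$$
Within the span of $|\bar0\rangle$ and $|\bar1\rangle$, the answer $\bot$ corresponds to the vector $-s|\bar0\rangle+c|\bar1\rangle$. The amplitude for both mechanisms to answer $\bot$ is $\frac12(c^2-s^2-2sc)=0$.

Now consider a sequential adversary. As long as every answer has been $\bot$, its state does not depend on $b$. In the next session, the qubit kept by the mechanism is maximally mixed whatever the adversary does. By monotonicity of fidelity, the measurement succeeds with probability at most $(c+s)^2/2=c^2$.

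Hence there is a positive operator $\Omega$, independent of $b$, with $\mathrm{Out}^b\ge\Omega$ and $\operatorname{tr}\Omega\ge s^{2n}$. This gives the bound on trace distance.

Finally, $\mathrm{Out}^b$ is the image of $\Omega\oplus(\mathrm{Out}^b-\Omega)$ under a fixed channel. Data processing gives $e^{(\alpha-1)D_\alpha(\mathrm{Out}^0\|\mathrm{Out}^1)}\ge\operatorname{tr}\Omega$, which is the last claim. ∎

Each copy is $(0,c^2)$-differentially private, so the classical optimal composition theorem would give $\delta=1-s^4$ for two copies. Sequential adversaries obey this bound for our mechanism, while the interleaving adversary reaches $\delta=1$.
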